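# Production planning and inventories optimization without convexity: A backward approach in the inventory level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite-horizon sales/production problem of Chazal, Jouini and Tahraoui [Journal of Mathematical Economics 44 (2008), 997–1023], who constructed the optimal plan for smooth data, a concave revenue, and convex production and storage costs. Here the revenue and the production cost are only semicontinuous and the storage cost is only non-decreasing, subject to growth and non-degeneracy conditions which hold in their setting. For a positive, continuous, non-decreasing discount rate, a backward system in the inventory level gives the value, decides existence and describes all optimal plans. These plans share one inventory path. For every other positive continuous discount rate, this uniqueness fails for some data. We also answer two questions of those authors on the threshold above which inventory is sold at once. Under their hypotheses, it is non-decreasing in the horizon, and it is finite if and only if the graph of the revenue has an asymptote.

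*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory management; Non-convex costs; Discounting

## 1. Introduction

A firm holds a stock of a good and chooses, over a finite period, how fast to produce and how fast to sell. Slow sales bring better prices, but storage is costly and future receipts are discounted. The firm may also sell part of its stock in one block at the initial date. This problem belongs to the theory started by Arrow et al. (1958). Sales become a decision variable, through the price, in Pekelman (1974) and Feichtinger and Hartl (1985).

Our model is that of Chazal et al. (2003, 2008), where the revenue is concave and the production cost is convex. The first of these papers proves existence and obtains necessary conditions for a storage cost which need not be convex. It leaves uniqueness unsettled. The second assumes a strictly convex storage cost and some Lipschitz conditions, and its Theorems 8–10 construct the optimal plan from a backward integro-differential equation. A block sale occurs exactly when the initial inventory exceeds a threshold. The authors ask whether this threshold is monotone in the horizon, and when it is finite.

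Non-convex revenues and production costs were treated by Rokhlin and Mironenko (2016), for an infinite horizon, bounded sales rates and no storage cost. They solve a stationary Hamilton–Jacobi equation and show that production cycles can be needed only after the stock is exhausted. We borrow from them the Hamiltonian, the role of its least minimizer and the use of short cycles. We do not treat their infinite-horizon problem. For undiscounted autonomous variational problems over monotone paths with fixed endpoints, Marcelli (2008) characterizes optimality, without convexity, by a DuBois-Reymond condition. The parameter $\kappa$ below is a discounted counterpart of the DuBois-Reymond constant.

We extend the construction of Chazal et al. (2008) to a semicontinuous revenue and production cost and to a non-decreasing storage cost, under the growth and non-degeneracy conditions of Section 2. Set-up costs, production capacities, economies of scale in storage and stepwise warehouse rents are allowed. We write the backward equation with the inventory level as independent variable, so that no derivative of the storage cost appears. A verification identity then compares its solution with every plan. This determines all optimal plans when the discount rate is positive, continuous and non-decreasing. Monotonicity of the rate is also necessary for the optimal inventory path to be unique for all such data. For a constant rate, the construction reduces to one scalar equation and one monotone root search. In particular, the necessary conditions of Chazal et al. (2003) turn out to be sufficient.

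We then answer both questions on the threshold. For a non-decreasing discount rate it is non-decreasing in the horizon. Under the hypotheses of Chazal et al. (2008), its finiteness depends on the revenue alone. When finite, it increases strictly and continuously up to a critical horizon and is constant afterwards. With a bounded storage cost, it can instead be finite for short periods and infinite for long ones.

Section 2 states the model. Section 3 characterizes the optimal plans. Section 4 gives the construction for a constant rate and the results on the threshold. The proofs are in Section 5, except for two technical lemmas which are proved in the appendices.

## 2. Formulation of the model

Fix a horizon $T\in(0,\infty)$ and an initial inventory $s_0>0$. A *plan* is a triplet $(\alpha,x,y)\in\mathbb R^+\times L^1_+[0,T]\times L^1_+[0,T]$ such that

$$S(t)\triangleq s_0-\alpha+\int_0^t (y(u)-x(u))\,du\ge 0,\qquad t\in[0,T].$$

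Here $\alpha$ is the block sale, $x$ is the sales rate and $y$ is the production rate. Thus $S(0)$ is the inventory just after the block sale.

The discount rate is a continuous function $\lambda:\mathbb R^+\to(0,\infty)$. We put

$$D(t)\triangleq\exp\Big(-\int_0^t\lambda(u)\,du\Big),\qquad A(t)\triangleq\int_0^tD(u)\,du .$$

Let $\pi$, $c$ and $s$ be the revenue, the production cost and the storage cost. The block is sold at the unit price $p\triangleq\limsup_{x\to\infty}\pi(x)/x$, and the profit is

$$\mathcal F(\alpha,x,y)\triangleq p\alpha+\int_0^TD(t)\,[\pi(x(t))-c(y(t))-s(S(t))]\,dt .$$

We consider the problems without and with a block sale:

$$\sup\{\mathcal F(0,x,y):(0,x,y)\text{ is a plan}\},\tag{1}$$

$$\sup\{\mathcal F(\alpha,x,y):(\alpha,x,y)\text{ is a plan}\}.\tag{2}$$

An *optimal plan* is a solution of (2). The Hamiltonian is

$$H(z)\triangleq\sup_{x,y\ge0}\{\pi(x)-c(y)-z(x-y)\}\in[0,\infty],\qquad z\in\mathbb R .$$

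**Standing assumption (A).**

- (i) $\pi:\mathbb R^+\to\mathbb R^+$ is upper semicontinuous, $\pi(0)=0$ and $p<\infty$. The function $c:\mathbb R^+\to[0,\infty]$ is lower semicontinuous, $c(0)=0$, and $c(y_0)<\infty$ for some $y_0>0$.
- (ii) $s:\mathbb R^+\to\mathbb R^+$ is non-decreasing and $s(0)=0$.
- (iii) $H(z)<H(p)$ for some $z>p$.
- (iv) $p>0$, or $s$ is strictly increasing, or $\pi$ has no maximum.

By (i), $\pi$ grows at most linearly, so $\mathcal F$ takes values in $[-\infty,\infty)$. Condition (iii) says that, storage apart, the first units of stock are worth more than the block price.

We call *smooth case* the setting of Chazal et al. (2008) without convexity of $s$. It consists of the following hypotheses:

- $\lambda$ is constant;
- $\pi,c,s$ are finite, continuous, non-decreasing and vanish only at $0$;
- $\pi$ is concave, $c$ is convex, and $\pi-c$ has a unique maximizer $a>0$;
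- $\pi$ is differentiable on $(0,\infty)$, with $\dot\pi$ continuous and injective on $[a,\infty)$;
- $c$ is differentiable, with $\dot c$ continuous and injective on $[0,a]$, and $s$ is $C^1$.

Their Theorems 8–10 require in addition that $s$ be strictly convex and that $\dot s$, $\dot\pi^{-1}$ and $\dot c^{-1}$ be locally Lipschitz.

**Remark 1.** Assumption (A) holds in the smooth case. Indeed $\dot\pi>p\ge 0$ on $[a,\infty)$, so $\pi$ has no maximum, and

$$H(\dot\pi(a))=\pi(a)-c(a)<\pi(2a)-c(a)-pa\le H(p).$$

Condition (iv) cannot simply be dropped from the uniqueness results below. If $\pi(x)=\min\{x,1\}$, $c(y)=2y$, $s=0$ and $s_0>T$, then (i)–(iii) hold and $(\alpha,1,0)$ is optimal for every $\alpha\in[0,s_0-T]$.

## 3. Characterization of the optimal plans

### 3.1. The static problem

The function $H$ is convex and lower semicontinuous. It is infinite on $(-\infty,p)$ and satisfies $H(z)\ge zy_0-c(y_0)$. We can therefore define

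$$m\triangleq\min H,\qquad b\triangleq\min\{z:H(z)=m\},\qquad h\triangleq H(p).$$

By (iii), $p<b$ and $m<h\le\infty$. Put

$$G(\eta)\triangleq\min\{z:H(z)\le\eta\}\quad(\eta\ge m),\qquad G(\eta)\triangleq b\quad(\eta<m).$$

**Lemma 2.**

1. *$G$ is continuous and non-increasing, with values in $[p,b]$. On $[m,\infty)$ it is convex and $H(G(\eta))=\min\{\eta,h\}$. We have $G(\eta)>p$ if and only if $\eta<h$. Moreover, $h<\infty$ if and only if $\sup_x(\pi(x)-px)<\infty$.*
2. *Let $\tau$ be minus the right derivative of $G$ on $(m,\infty)$. It is non-increasing, positive on $(m,h)$ and zero on $[h,\infty)$, and $\int_m^\infty\tau=b-p$.*
3. *For $z\in(p,b)$, the functions $\pi(x)-zx$ and $zy-c(y)$ have least maximizers $X(z)$ and $Y(z)$. The function $X$ is non-increasing, $Y$ is non-decreasing and bounded, and $X>Y$.*
4. *If $\tau$ is continuous at $\eta\in(m,h)$ and $z=G(\eta)$, then both maximizers are unique and $X(z)-Y(z)=1/\tau(\eta)$.*
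5. *If $p=0$, $h<\infty$ and $\pi$ has no maximum, then $h=\sup\pi$ and $\tau$ is continuous at $h$.*

*Proof.* See Appendix A. □

We read $z$ as the shadow price of stock, and $\tau$ as the time taken to deplete one unit at that price. We also put

$$\kappa_0\triangleq\max\{\sup(\pi-c),\ m-s(0+)\},\qquad M\triangleq\{x\ge0:\pi(x)-c(x)=\kappa_0\}.$$

The first term in $\kappa_0$ is the best profit rate without storage. The second is the rate approached by very short production cycles. Since $\sup(\pi-c)\le m$, we have $\kappa_0\le m$, with equality if $s(0+)=0$. In the smooth case, $\kappa_0=m=\pi(a)-c(a)$ and $M=\{a\}$.

### 3.2. The backward system

We move backward along the depletion, starting from the inventory level $\sigma=0$.

**Lemma 3.** *Let $\kappa\ge\kappa_0$ and let $\ell:\mathbb R^+\to[\lambda(0),\infty)$ be bounded and continuous. The equation*

$$E(\sigma)=\kappa+s(\sigma)+\int_0^\sigma\ell(u)\,G(E(u))\,du$$

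*has a unique solution $E=E_{\kappa,\ell}$ on $\mathbb R^+$, and uniqueness also holds on every initial interval. Moreover:*

1. *$E$ is non-decreasing in $\sigma$ and in $\kappa$, and*
$$|E_{\kappa,\ell}(\sigma)-E_{\tilde\kappa,\tilde\ell}(\sigma)|\le|\kappa-\tilde\kappa|+b\int_0^\sigma|\ell-\tilde\ell|.$$
2. *On $(0,\infty)$ we have $E>m$ and $\tau\circ E\le\omega$, for some $\omega\in L^1_{\rm loc}[0,\infty)$ independent of $(\kappa,\ell)$.*
3. *If $p>0$ or $s$ is strictly increasing, then $E$ is strictly increasing. In all cases, $\tau$ is continuous at $E(\sigma)$ for all but countably many $\sigma>0$.*
4. *If $\kappa_n\to\kappa$ and $\ell_n\to\ell$ uniformly, then $\tau\circ E_{\kappa_n,\ell_n}\to\tau\circ E_{\kappa,\ell}$ in $L^1_{\rm loc}[0,\infty)$.*

*Proof.* See Appendix B. □

A solution of the *backward system* $BS(s_0,T)$ is a triplet $(\kappa,E,\theta)$, with $\kappa\ge\kappa_0$ and $\theta:\mathbb R^+\to[0,T]$ continuous, such that for all $\sigma\ge0$

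$$E(\sigma)=\kappa+s(\sigma)+\int_0^\sigma\lambda(\theta(u))\,G(E(u))\,du,\tag{3}$$

$$\theta(\sigma)=\int_{\min\{\sigma,s_0\}}^{s_0}\tau(E(u))\,du,\tag{4}$$

and

$$\min\{\kappa-\kappa_0,\ T-\theta(0)\}=0 .\tag{5}$$

Here $\theta(\sigma)$ is the date at which the inventory reaches the level $\sigma$.

**Proposition 4.** *Let $\lambda$ be non-decreasing. Then $BS(s_0,T)$ has a solution. If $(\kappa_i,E_i,\theta_i)$ solves $BS(s_0,T_i)$ for $i=1,2$ and $T_1\le T_2$, then $\theta_1\le\theta_2$. In particular, $\theta$ is determined by $(s_0,T)$.*

Given a solution, define

$$T_0\triangleq\theta(0),\qquad S^*(t)\triangleq\min\{\sigma\ge0:\theta(\sigma)\le t\},\qquad\sigma^*\triangleq S^*(0)\le s_0,\qquad z\triangleq G\circ E .$$

By (4) and the monotonicity of $E$,

$$m<E<h\ \text{ on }(0,\sigma^*),\qquad E\ge h\ \text{ on }(\sigma^*,s_0].\tag{6}$$

We can thus set

$$x^*(t)\triangleq X(z(S^*(t))),\qquad y^*(t)\triangleq Y(z(S^*(t))),\qquad 0<t<T_0 .$$

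The rate $x^*$ is non-increasing and $y^*$ is non-decreasing. Our main result is the following.

**Theorem 5.** *Assume (A) and let $\lambda$ be non-decreasing. Problems (1) and (2) have the same finite value*

$$v=p(s_0-\sigma^*)+\int_0^{T_0}D\,[\pi(x^*)-c(y^*)-s(S^*)]\,dt+\kappa_0\,(A(T)-A(T_0)).\tag{7}$$

*A plan $(\alpha,x,y)$ is optimal if and only if*

$$\alpha=s_0-\sigma^*,\qquad (x,y)=(x^*,y^*)\ \text{a.e. on }(0,T_0),\qquad x=y\in M\ \text{a.e. on }(T_0,T).\tag{8}$$

*Every optimal plan has the inventory path $S^*$. Problem (2) has a solution if and only if $T_0=T$ or $M\neq\emptyset$. It has exactly one if and only if $T_0=T$ or $M$ is a singleton. Problem (1) has a solution if and only if Problem (2) has one and $\sigma^*=s_0$.*

Non-convexities can therefore affect existence and uniqueness in (2) only after the stock is exhausted. Until then the firm never accumulates inventory, and it never pauses at a level where the storage cost jumps.

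### 3.3. The condition on the discount rate

Theorem 5 involves only the restriction of $\lambda$ to $[0,T]$. Its monotonicity, which means that $D$ is log-concave, cannot be weakened.

**Theorem 6.** *Suppose that $\lambda$ is not non-decreasing on $[0,T]$. There are $\mu,\varepsilon>0$ such that the data*

$$\pi(x)=\min\{x,1\},\qquad c(y)=y/D(T),\qquad s(\sigma)=\mu(1-\mathrm e^{-\sigma/\varepsilon}),\qquad s_0=T$$

*satisfy (A), have $M=\{0\}$, and admit two optimal plans with different block sales.*

Hence optimal plans share their inventory path, for all data satisfying (A), if and only if $D$ is log-concave on $[0,T]$. For instance, the property fails for every hyperbolic discount factor $(1+\beta t)^{-\gamma}$ with $\beta,\gamma>0$.

## 4. Constructive resolution and the inventory threshold

### 4.1. The constant discount rate case

When $\lambda$ is constant, Eq. (3) does not involve $\theta$. Let $E_\kappa$ be the solution of

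$$E_\kappa(\sigma)=\kappa+s(\sigma)+\lambda\int_0^\sigma G(E_\kappa(u))\,du,\tag{9}$$

and put $\Theta(\kappa)\triangleq\int_0^{s_0}\tau(E_\kappa(u))\,du$. For $s=0$, $p=0$ and $\kappa=m$, Eq. (9) is an integral form of the Hamilton–Jacobi equation of Rokhlin and Mironenko (2016).

**Theorem 7.** *Assume (A) and let $\lambda$ be constant. The function $\Theta$ is finite, continuous and non-increasing on $[\kappa_0,\infty)$, and tends to $0$ at infinity. A solution of $BS(s_0,T)$ is obtained from (9) and (4) as follows.*

1. *If $T\ge\Theta(\kappa_0)$, take $\kappa=\kappa_0$. The depletion phase does not depend on $T$.*
2. *If $T<\Theta(\kappa_0)$, take any root of $\Theta(\kappa)=T$. There is exactly one optimal plan, and its stock runs out at $T$.*

*In both cases*

$$v=\min_{\kappa\ge\kappa_0}\Big\{\int_0^{s_0}G(E_\kappa(u))\,du+\kappa\,\frac{1-\mathrm e^{-\lambda T}}{\lambda}\Big\}.\tag{10}$$

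In the smooth case, the first order conditions of Chazal et al. (2003) are listed as (I)–(VI) in Proposition 3 of Chazal et al. (2008). They imply the following property of a plan.

**(FO)** For some $T_1\in(0,T]$, we have $S(T_1)=0$ and $x=y=a$ on $(T_1,T]$. On $(0,T_1)$, we have $x\ge a$, the function $\zeta=\dot\pi(x)$ is $C^1$ with $\dot\zeta=\lambda\zeta+\dot s(S)$, and $y(t)$ maximizes $y\mapsto\zeta(t)y-c(y)$. Finally, $x(T_1-)=a$ if $T_1<T$, and $x(0+)=\infty$ if $\alpha>0$.

**Corollary 8.** *In the smooth case, Problem (2) has exactly one solution, and every plan satisfying (FO) is this solution.*

The proof also shows that the terminal sales rate $r$, which indexes the backward equation of Chazal et al. (2008), corresponds to $\kappa=H(\dot\pi(r))$.

### 4.2. The threshold

**Theorem 9.** *Assume (A) and let $\lambda$ be non-decreasing.*

1. *There is $\bar s(T)\in[0,\infty]$, independent of $s_0$, such that $\sigma^*=\min\{s_0,\bar s(T)\}$. The block sale of any optimal plan is thus $(s_0-\bar s(T))^+$.*
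2. *The threshold $\bar s(T)$ is non-decreasing in $T$. So is $S^*(t)$, for fixed $s_0$ and $t$.*
3. *If $\sup_x(\pi(x)-px)=\infty$, then $\bar s(T)=\infty$ for all $T$. Otherwise*
$$\bar s(T)\le\sup\{\sigma\ge0:\ s(\sigma)+\lambda(0)p\,\sigma<h-\kappa_0\},$$
*and this bound is finite if $p>0$ or $s$ is unbounded.*

For a constant rate and $\kappa\ge\kappa_0$, put

$$\Sigma(\kappa)\triangleq\inf\{\sigma\ge0:E_\kappa(\sigma)\ge h\},\qquad\mathcal T(\kappa)\triangleq\int_0^\infty\tau(E_\kappa(u))\,du,$$

with $\inf\emptyset=\infty$. These two functions parametrize the graph of the threshold.

**Theorem 10.** *Assume (A). Let $\lambda$ be constant, $s$ continuous and $h<\infty$. Suppose that either $p>0$, or $s$ is strictly increasing and unbounded. Then $\Sigma$ and $\mathcal T$ are finite, continuous and strictly decreasing on $[m,h]$, they vanish at $h$, and*

$$\bar s(T)=\begin{cases}\Sigma(\mathcal T^{-1}(T))&\text{if }T\le\mathcal T(m),\\ \Sigma(m)&\text{if }T\ge\mathcal T(m).\end{cases}$$

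A convex storage cost which vanishes only at $0$ is strictly increasing and unbounded. Theorems 9 and 10 therefore answer the questions which close Section 4 of Chazal et al. (2008).

**Corollary 11.** *In the smooth case with $s$ convex, the threshold is finite if and only if*

$$\int_a^\infty(\dot\pi(x)-p)\,dx<\infty ,$$

*that is, if and only if the graph of $\pi$ has an asymptote. In that case $\bar s$ is continuous, $\bar s(0+)=0$, and $\bar s$ is strictly increasing on $(0,\mathcal T(m)]$ and constant afterwards.*

With $\pi(x)=\sqrt x$ or $\pi(x)=\ln(1+x)$, no block is ever sold, however expensive storage is. With a bounded revenue and an unbounded storage cost, a large enough stock always leads to a block sale. When both are bounded, finiteness can depend on the horizon.

**Example 12.** Take $\pi(x)=x/(1+x)$, $c(y)=y$, $s(\sigma)=\frac12(1-\mathrm e^{-\sigma})^2$ and $\lambda=2$. Then $\bar s(T)<\infty$ if and only if $T<\ln2$.

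## 5. Proofs of the main results

### 5.1. The backward system: Proof of Proposition 4

*Step 1: existence.* Let $K$ be the closed convex set of continuous functions from $[0,s_0]$ to $[0,T]$, with the uniform norm. Extend each $\theta\in K$ by the constant $\theta(s_0)$ and put $\ell=\lambda\circ\theta$. By Lemma 3, the function

$$\Theta_\ell(\kappa)\triangleq\int_0^{s_0}\tau(E_{\kappa,\ell}(u))\,du$$

is finite, continuous and non-increasing on $[\kappa_0,\infty)$. Since $E_{\kappa,\ell}\ge\kappa$, we have $\Theta_\ell(\kappa)\le s_0\tau(\kappa)$ for $\kappa>m$. This bound tends to $0$ by Lemma 2(2). Fix $\bar\kappa>m$ with $s_0\tau(\bar\kappa)<T$. There is then $\kappa\in[\kappa_0,\bar\kappa]$ such that

$$\min\{\kappa-\kappa_0,\ T-\Theta_\ell(\kappa)\}=0.\tag{11}$$

Define $\Phi(\theta)\in K$ by $\Phi(\theta)(\sigma)=\int_\sigma^{s_0}\tau(E_{\kappa,\ell}(u))\,du$.

This does not depend on the choice of $\kappa$. Indeed, if $\kappa<\tilde\kappa$ both satisfy (11), then $T=\Theta_\ell(\tilde\kappa)\le\Theta_\ell(\kappa)\le T$. The two integrands are ordered and have the same integral, so they agree a.e.

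By Lemma 3(2), $\Phi(K)$ is equicontinuous, hence relatively compact. Let $\theta_n\to\theta$ in $K$, and let $\kappa_n\in[\kappa_0,\bar\kappa]$ be associated parameters. Every subsequence has a further subsequence along which $\kappa_n$ converges. By Lemma 3(4), the limit satisfies (11) for $\ell=\lambda\circ\theta$, and $\Phi(\theta_n)\to\Phi(\theta)$ along that subsequence. So $\Phi$ is continuous. Schauder's theorem gives a fixed point, and hence a solution of (3)–(5).

*Step 2: comparison.* Put $\delta=\theta_1-\theta_2$ and $w=E_1-E_2$. Both are absolutely continuous on $[0,s_0]$, and $\delta(s_0)=0$. Suppose that the set $\{\delta>0\}\subset[0,s_0]$ has a connected component $I$, with endpoints $\sigma_1<\sigma_2$. Then $\delta(\sigma_2)=0$, so

$$\delta(\sigma)=\int_\sigma^{\sigma_2}[\tau(E_1)-\tau(E_2)]\,du,\qquad\sigma\in I.\tag{12}$$

On $I$ we have $\lambda(\theta_1)\ge\lambda(\theta_2)$. As $G$ is non-negative and non-increasing,

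$$w'=\lambda(\theta_1)G(E_1)-\lambda(\theta_2)G(E_2)\ge0\quad\text{a.e. on }I\cap\{w<0\}.$$

If $w(\sigma)\ge0$ for some $\sigma\in I$, it follows that $w\ge0$ on $[\sigma,\sigma_2]$. Then (12) gives $\delta(\sigma)\le0$, which is false. Hence $w<0$ on $I$.

By (12), $\delta$ is now non-increasing on $I$, so $\delta(\sigma_1)>0$. This forces $\sigma_1=0\in I$. We obtain $\theta_1(0)>\theta_2(0)$ and $\kappa_1-\kappa_2=w(0)<0$. But then $\kappa_2>\kappa_0$, and (5) yields $\theta_2(0)=T_2\ge T_1\ge\theta_1(0)$, a contradiction. □

### 5.2. Proof of Theorem 5

We shall use the standard fact that, for an absolutely continuous function $S$ and a countable set $N$,

$$\dot S=0\quad\text{a.e. on }S^{-1}(N).\tag{13}$$

*Step 1: the candidate.* On $[0,\sigma^*]$ the function $\theta$ is continuous, strictly decreasing and convex. Its inverse $S^*$ is thus continuous and convex on $[0,T_0]$, and so absolutely continuous. It vanishes on $[T_0,T]$. For all but countably many $t\in(0,T_0)$, the monotone function $\tau\circ E$ is continuous at $S^*(t)$, and $\tau$ is continuous at $E(S^*(t))$. At these points, Lemma 2(4) gives

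$$\dot S^*=-1/\tau(E(S^*))=y^*-x^*.$$

Since $y^*$ is bounded, $x^*$ is integrable. Extending both rates by $0$ on $(T_0,T]$, we obtain a plan $P^0=(s_0-\sigma^*,x^*,y^*)$ with inventory $S^*$. If $\sigma^*=0$, then $T_0=0$ and this plan is $(s_0,0,0)$.

*Step 2: a verification identity.* Put

$$V(\sigma)=\int_0^\sigma z(u)\,du,\qquad W(\sigma)=E(\sigma)-s(\sigma)=\kappa+\int_0^\sigma\lambda(\theta(u))z(u)\,du,$$

$$k(t)=W(S^*(t))-\lambda(t)V(S^*(t)),\qquad\bar v=V(s_0)+\int_0^TD(t)k(t)\,dt .$$

Let $(\alpha,x,y)$ be any plan, with inventory $S$. Define

$$\rho_1=E(S)-\pi(x)+c(y)+z(S)(x-y),\qquad\rho_2=k-W(S)+\lambda V(S).$$

The function $V$ is Lipschitz, and $V'=z$ outside a countable set. By (13),

$$\frac{d}{dt}\,[D\,V(S)]=D\,[z(S)(y-x)-\lambda V(S)]\quad\text{a.e.}$$

Therefore

$$D(\rho_1+\rho_2)=Dk-D[\pi(x)-c(y)-s(S)]-\frac d{dt}[D\,V(S)].$$

Integrating, we get

$$\bar v-\mathcal F(\alpha,x,y)=\int_{s_0-\alpha}^{s_0}(z(u)-p)\,du+D(T)V(S(T))+\int_0^TD\,(\rho_1+\rho_2)\,dt.\tag{14}$$

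Both sides equal $+\infty$ if $c(y)$ is not integrable.

The first two terms on the right are non-negative because $z\ge p\ge0$. On $\{S>0\}$, the definition of $H$ and Lemma 2(1) give

$$\rho_1\ge E(S)-H(z(S))=(E(S)-h)^+\ge0.\tag{15}$$

On $\{S=0\}$ we have $x=y$ a.e. by (13), so that

$$\rho_1=\kappa-\pi(x)+c(x)\ge0.\tag{16}$$

Finally,

$$\rho_2(t)=\int_{S(t)}^{S^*(t)}[\lambda(\theta(u))-\lambda(t)]\,z(u)\,du\ge0,$$

because $\lambda$ is non-decreasing, $\theta(u)\ge t$ for $u<S^*(t)$, and $\theta(u)\le t$ for $u>S^*(t)$. Thus $\mathcal F\le\bar v$ for every plan.

For $P^0$, the first two terms of (14) vanish, $\rho_2=0$, and $\rho_1=0$ on $(0,T_0)$. If $T_0<T$, then $\rho_1=\kappa=\kappa_0$ on $(T_0,T)$, by (5). Hence $\bar v$ is the number $v$ in (7).

*Step 3: the value.* To show that (2) has the value $v$, we may assume $T_0<T$. It suffices to approach the profit $\kappa_0(A(T)-A(T_0))$ on $[T_0,T]$, starting with no stock. If $\kappa_0=\sup(\pi-c)$, constant rates $x=y$ do so.

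Suppose that $\kappa_0=m-s(0+)$. Let $C$ be the convex hull of the points $(x-y,\pi(x)-c(y))$ with $c(y)<\infty$, and let $U(q)=\sup\{r:(q,r)\in C\}$. This function is concave and at most $m+bq$, and it is finite on $(-y_0,\infty)$. It has a supergradient $\zeta$ at $0$, and then $m\le H(\zeta)\le U(0)$. Given $\varepsilon>0$, there are therefore finitely many pairs $(x_i,y_i)$ and positive weights $\mu_i$ of sum $1$ such that

$$\sum_i\mu_i(x_i-y_i)=0,\qquad\sum_i\mu_i(\pi(x_i)-c(y_i))>m-\varepsilon .$$

Order the pairs so that $y_i-x_i$ is non-increasing in $i$. Divide $[T_0,T]$ into $n$ equal cycles, and use $(x_i,y_i)$ successively for the fraction $\mu_i$ of each cycle. On a cycle, the inventory is concave and vanishes at both ends. It is thus non-negative, and it is $O(1/n)$. As $n\to\infty$, the lower limit of the profit on $[T_0,T]$ is at least $(m-\varepsilon-s(0+))(A(T)-A(T_0))$, as required.

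Now take a plan with finite profit and $\alpha>0$. Choose $\xi_n\to\infty$ with $\pi(\xi_n)/\xi_n\to p$. Replace the block by sales at the rate $\xi_n$, without production, on $[0,\alpha/\xi_n]$. Then follow the given plan with the delay $\alpha/\xi_n$, up to time $T$. The profit on the first interval tends to $p\alpha$. The remaining profit tends to the integral term of $\mathcal F(\alpha,x,y)$, by dominated convergence after translation. So (1) also has the value $v$.

*Step 4: the optimal plans.* If a plan satisfies (8), then $S=S^*$ and all terms on the right of (14) vanish. It is therefore optimal.

Conversely, take an optimal plan. By Step 3, all these terms vanish, and in particular $\rho_1=0$ a.e. Let $N$ be the set of levels $\sigma>0$ such that $\tau$ is discontinuous at $E(\sigma)$. If $p>0$ or $s$ is strictly increasing, add to $N$ the positive level at which $E=h$, if there is one. By Lemma 3(3), $N$ is countable. Almost everywhere on $S^{-1}(N)$ we have $x=y$, and so $\rho_1\ge E(S)-m>0$. Thus $S^{-1}(N)$ is negligible.

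Consider a time at which $S>0$, $S\notin N$ and $\rho_1=0$. By (15), $E(S)\le h$. If equality held, then (iv) and the definition of $N$ would imply that $p=0$ and that $\pi$ has no maximum. We would get $\rho_1=\sup\pi-\pi(x)+c(y)>0$. Hence $E(S)<h$, and $(x,y)$ attains the supremum defining $H(z(S))$. By Lemma 2(4),

$$E(S)<h,\qquad(x,y)=(X,Y)(z(S)),\qquad\tau(E(S))\,\dot S=-1\qquad\text{a.e. on }\{S>0\}.\tag{17}$$

Together with (13), this shows that $S$ is non-increasing.

By (6), (17) and the continuity of $S$, we have $S(0)\le\sigma^*$. Since $z>p$ on $(0,\sigma^*)$ and the first term of (14) vanishes, we also have $S(0)\ge\sigma^*$. Thus $\alpha=s_0-\sigma^*$. As long as $S(t)>0$, a change of variable in (17) gives

$$t=\int_{S(t)}^{\sigma^*}\tau(E(u))\,du=\theta(S(t)).$$

By continuity and monotonicity, $S=S^*$ on $[0,T]$. Now (17), (16) and (5) give (8). The remaining assertions follow from (8) and the equality of the two values. □

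### 5.3. Proof of Theorem 6

Here $p=0$, $H(0)=1$, $H(1)=0$ and $s$ is continuous and strictly increasing, so (A) holds. As $D(T)<1$, we have $\kappa_0=0$ and $M=\{0\}$.

For $\sigma\in[0,T]$, let $P_\sigma$ be the plan $(T-\sigma,\mathbf 1_{[0,\sigma]},0)$. Its profit is $A(\sigma)-\mu B(\sigma)$, where

$$B(\sigma)=\int_0^\sigma D(t)\,(1-\mathrm e^{-(\sigma-t)/\varepsilon})\,dt .$$

Every plan $(\alpha,x,y)$ is dominated by one of these. To see this, put $Q=\int_0^T\min\{x,1\}\,dt$, $R=\int_0^Ty\,dt$ and $\sigma=(Q-R)^+\in[0,T]$. Since $D$ is decreasing and at most $1$, the discounted revenue is at most $A(Q)\le A(\sigma)+R$. The discounted production cost is at least $R$. Finally,

$$S(t)\ge\int_t^T(x-y)\,du\ge Q-t-R,$$

so $S(t)\ge(\sigma-t)^+$, and the discounted storage cost is at least $\mu B(\sigma)$.

It remains to choose $\mu$ and $\varepsilon$ so that $A-\mu B$ has two maximizers. For fixed $\sigma>0$, since $D$ is $C^1$, dominated convergence gives

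$$\frac{B'(\sigma)}{A'(\sigma)}=\int_0^{\sigma/\varepsilon}\frac{D(\sigma-\varepsilon u)}{D(\sigma)}\,\mathrm e^{-u}\,du=1+\varepsilon\lambda(\sigma)+o(\varepsilon)\qquad(\varepsilon\to0).$$

There are $0<t_1<t_2<T$ with $\lambda(t_1)>\lambda(t_2)$. Fix $\varepsilon$ so small that $B'/A'$ is larger at $t_1$ than at $t_2$. Then $\Psi=B\circ A^{-1}$ is continuous, strictly increasing and not convex on $[0,A(T)]$. Its convex envelope is therefore affine on some interval $[u_1,u_2]$, with $u_1<u_2$, and agrees with $\Psi$ at $u_1$ and $u_2$. The slope on this interval is positive; call it $1/\mu$. The corresponding line lies below $\Psi$, so $u_1$ and $u_2$ both maximize $u-\mu\Psi(u)$. Hence $P_{A^{-1}(u_1)}$ and $P_{A^{-1}(u_2)}$ are optimal. □

### 5.4. Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* The properties of $\Theta$ were established in Step 1 of Section 5.1. Both choices of $\kappa$ satisfy (5), so items 1 and 2 follow from Theorem 5.

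For any $\kappa\ge\kappa_0$, define $z$, $V$ and $W$ from $E_\kappa$ as in Section 5.2. Then $W-\lambda V\equiv\kappa$. Relations (14)–(16) hold with $k\equiv\kappa$ and $\rho_2\equiv0$, whether or not (5) is satisfied. Hence $v\le V(s_0)+\kappa A(T)$. Equality holds when (5) is satisfied, which proves (10). □

*Proof of Corollary 8.* Since $M=\{a\}$, the first assertion follows from Theorem 5.

For $p<z<\dot\pi(a)$, the maximizers in $H(z)$ are unique, continuous in $z$, and satisfy $x>a>y$. Thus $b=\dot\pi(a)$, and $H$ is $C^1$ on $(p,b)$ with $H'=Y-X$.

Take a plan satisfying (FO). On $(0,T_1)$ we have $p<\zeta\le b$ and $\dot\zeta>0$, hence $\zeta<b$. It follows that $(x,y)=(X,Y)(\zeta)$, that $\dot S=H'(\zeta)<0$, and that

$$\frac d{dt}H(\zeta)=(\lambda\zeta+\dot s(S))\,\dot S .$$

Put $\kappa=H(\zeta(T_1-))\ge m=\kappa_0$. Integrating from $t$ to $T_1$ shows that $H(\zeta)$, viewed as a function of the level $S$, solves (9). Hence $H(\zeta)=E_\kappa(S)$ and $\tau(E_\kappa(S))\dot S=-1$ on $(0,T_1)$.

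If $\alpha>0$, then $\zeta(0+)=p$, so $E_\kappa\ge h$ on $(s_0-\alpha,s_0]$. In all cases, the function $\theta$ given by (4) therefore satisfies $\theta(S(t))=t$ on $[0,T_1]$. If $T_1<T$, then $\zeta(T_1-)=b$ and $\kappa=\kappa_0$. Thus (5) holds with $\theta(0)=T_1$, and the plan satisfies (8). □

### 5.5. Proofs of Theorems 9 and 10 and of Example 12

*Proof of Theorem 9.* Fix $T$. If $\sigma^*(s_0)=s_0$ for all $s_0$, set $\bar s(T)=\infty$. Otherwise choose $s_0$ with $\sigma^*(s_0)<s_0$ and set $\bar s(T)=\sigma^*(s_0)$.

In the second case, (6) gives $\tau\circ E=0$ on $(\bar s(T),\infty)$. The same triplet therefore solves $BS(s_1,T)$ for every positive $s_1\ge\bar s(T)$, and $\sigma^*(s_1)=\bar s(T)$ for these $s_1$. Suppose that $\sigma^*(s_1)<s_1$ for some $s_1<\bar s(T)$. The same argument, started from $s_1$, gives $\sigma^*(s_0)=\sigma^*(s_1)<\bar s(T)$, which is false. This proves item 1.

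Item 2 follows from the comparison in Proposition 4 and the definition of $S^*$, since $\bar s(T)=\sup_{s_0}\sigma^*(s_0)$.

If $\sup_x(\pi(x)-px)=\infty$, then $h=\infty$, and (6) forces $\sigma^*=s_0$. Otherwise, let $0<\sigma<\bar s(T)$ and take $s_0>\sigma$. By (6) and (3),

$$h>E(\sigma)\ge\kappa_0+s(\sigma)+\lambda(0)p\,\sigma .$$

This proves item 3. □

From now on $\lambda$ is constant. We need two observations. First, $\bar s(T)$ is finite if and only if there is $\kappa\ge\kappa_0$ such that

$$\Sigma(\kappa)<\infty\quad\text{and}\quad\min\{\kappa-\kappa_0,\ T-\mathcal T(\kappa)\}=0,\tag{18}$$

and then $\bar s(T)=\Sigma(\kappa)$. Indeed, if (18) holds and $s_0>\Sigma(\kappa)$, then $\kappa$ gives a solution of $BS(s_0,T)$ with $\sigma^*=\Sigma(\kappa)$. Conversely, if $s_0>\bar s(T)$, any solution of $BS(s_0,T)$ satisfies (18), by (5) and (6).

Second, let $\tilde\kappa>\kappa\ge\kappa_0$ and $w=E_{\tilde\kappa}-E_\kappa$. Convexity of $G$ gives $w'\ge-\lambda\tau(E_\kappa)w$ a.e. Therefore

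$$E_{\tilde\kappa}(\sigma)-E_\kappa(\sigma)\ge(\tilde\kappa-\kappa)\exp\Big(-\lambda\int_0^\sigma\tau(E_\kappa(u))\,du\Big)>0.\tag{19}$$

*Proof of Theorem 10.* Here $\kappa_0=m$. By Lemma 3 and (19), $E_\kappa(\sigma)$ is jointly continuous and strictly increasing in each variable. It equals $\kappa$ at $\sigma=0$, and it is at least $s(\sigma)+\lambda p\sigma$, which is unbounded. For $\kappa\in[m,h]$, the number $\Sigma(\kappa)$ is thus the unique root of $E_\kappa(\sigma)=h$. It is continuous and strictly decreasing in $\kappa$, and $\Sigma(h)=0$.

On $[m,h]$ we have $\mathcal T(\kappa)=\int_0^{\Sigma(m)}\tau(E_\kappa(u))\,du$, which is finite and continuous by Lemma 3. The integrand is non-increasing in $\kappa$ and is positive exactly on $(0,\Sigma(\kappa))$. So $\mathcal T$ is strictly decreasing and $\mathcal T(h)=0$. The formula for $\bar s$ follows from (18). □

*Proof of Example 12.* We have $H(z)=(1-\sqrt z)^2$ on $[0,1]$. Thus (A) holds, $p=m=\kappa_0=0$ and $b=h=1$. On $(0,1]$,

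$$G(\eta)=(1-\sqrt\eta)^2,\qquad\tau(\eta)=\eta^{-1/2}-1 .$$

Substitution in (9) shows that $E_{1/4}(\sigma)=(1-\frac12\mathrm e^{-\sigma})^2$. This function increases to $1$ without reaching it, and

$$\mathcal T(1/4)=\int_0^\infty\frac{\mathrm e^{-\sigma}}{2-\mathrm e^{-\sigma}}\,d\sigma=\ln2 .$$

Hence $\Sigma(\kappa)=\infty$ for $\kappa\le1/4$. For $\kappa>1/4$, (19) gives $E_\kappa\ge E_{1/4}+(\kappa-1/4)/4$, so that $\Sigma(\kappa)<\infty$ and $\mathcal T(\kappa)<\ln2$. By dominated convergence, $\mathcal T$ is continuous on $[1/4,1]$, and $\mathcal T(1)=0$. So (18) has a solution exactly when $T<\ln2$. □

## Appendix A. Proof of Lemma 2

Write $H=H_1+H_2$, where $H_1(z)=\sup_x(\pi(x)-zx)$ and $H_2(z)=\sup_y(zy-c(y))$. Both are non-negative. The function $H_1$ is finite on $(p,\infty)$, and $H_2$ is non-decreasing and finite at $b$. Hence $H$ is finite on $(p,b]$, and $h<\infty$ if and only if $H_1(p)<\infty$.

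Being convex and lower semicontinuous, $H$ is continuous from $[p,b]$ into $[0,\infty]$. It is strictly decreasing there, since $b$ is its least minimizer. So $G$ is the inverse of $H|_{(p,b]}$ on $[m,h)$ and equals $p$ on $[h,\infty)$. It is convex on $[m,\infty)$ because the epigraph of $H$ is convex, and it tends to $p$ at infinity. Items 1 and 2 follow.

Let $p<z<b$. Then $\pi(x)-zx\to-\infty$ as $x\to\infty$, and $zy-c(y)\le H_2(b)-(b-z)y\to-\infty$ as $y\to\infty$. By upper semicontinuity, both sets of maximizers are nonempty and compact. Adding the optimality inequalities at two prices gives the monotonicity of $X$ and $Y$. For every maximizing pair $(x,y)$, the number $y-x$ is a subgradient of $H$ at $z$, and so it is negative. Fix $z_1\in(p,b)$. We have $Y(z)\le Y(z_1)<X(z_1)$ for $z\le z_1$, and $Y(z)<X(z)\le X(z_1)$ for $z\ge z_1$. This proves item 3.

In item 4, $G$ is differentiable at $\eta$, so $H$ is differentiable at $z$ with $H'(z)=-1/\tau(\eta)$. Every maximizing pair thus satisfies $x-y=1/\tau(\eta)$. Since $x$ and $y$ can be chosen independently, both are unique.

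In item 5, $h=H(0)=\sup\pi$. If $X(z)$ had a finite limit $\bar x$ as $z\downarrow0$, upper semicontinuity would give $\pi(\bar x)\ge\limsup_{z\downarrow0}H_1(z)\ge\sup\pi$, which is excluded. Hence $X(z)-Y(z)\to\infty$. By item 4 and the monotonicity of $\tau$, we get $\tau(h-)=0$. □

## Appendix B. Proof of Lemma 3

In terms of $W=E-s$, the equation reads $W'=\ell\,G(W+s)$ with $W(0)=\kappa$. The right-hand side is bounded, measurable in $\sigma$ and continuous in $W$. Carathéodory's theorem gives a global solution.

Let $E$ and $\tilde E$ be solutions for $(\kappa,\ell)$ and $(\tilde\kappa,\tilde\ell)$, and let $w=E-\tilde E$. Then

$$w'=\ell\,[G(E)-G(\tilde E)]+(\ell-\tilde\ell)\,G(\tilde E)\quad\text{a.e.}$$

Since $G$ is non-increasing, $|w|'\le b|\ell-\tilde\ell|$ a.e. This gives uniqueness and the estimate in item 1. For $\ell=\tilde\ell$, two solutions which meet coincide afterwards, so $E$ is non-decreasing in $\kappa$. It is non-decreasing in $\sigma$ because $s$ is non-decreasing and $G\ge0$.

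Fix $\eta_1\in(m,h)$ and put $\beta=\lambda(0)G(\eta_1)>0$. If $\sigma>0$ and $E(\sigma)\le\eta_1$, then $G(E)\ge G(\eta_1)$ on $[0,\sigma]$, and

$$E(\sigma)\ge\kappa_0+s(0+)+\beta\sigma\ge m+\beta\sigma .$$

So item 2 holds with $\omega(\sigma)=\tau(\min\{\eta_1,m+\beta\sigma\})$, which is locally integrable by Lemma 2(2).

If $p>0$ or $s$ is strictly increasing, the equation shows that $E$ is strictly increasing. Item 3 follows, since $\tau$ has countably many discontinuities. Otherwise, by (iv) and Lemma 2(5), all discontinuities of $\tau$ lie in $(m,h)$. On $\{E<h\}$ we have $G(E)>0$, so $E$ is strictly increasing there, and item 3 follows again.

Finally, under the hypotheses of item 4, items 1 and 3 give $\tau\circ E_{\kappa_n,\ell_n}\to\tau\circ E_{\kappa,\ell}$ a.e. Item 2 and dominated convergence complete the proof. □

## References

Arrow, K.J., Karlin, S., Scarf, H., 1958. Studies in the Mathematical Theory of Inventory and Production. Stanford University Press, Stanford.

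Chazal, M., Jouini, E., Tahraoui, R., 2003. Production planning and inventories optimization with a general storage cost function. Nonlinear Analysis 54, 1365–1395.

Chazal, M., Jouini, E., Tahraoui, R., 2008. Production planning and inventories optimization: A backward approach in the convex storage cost case. Journal of Mathematical Economics 44, 997–1023.

Feichtinger, G., Hartl, R., 1985. Optimal pricing and production in an inventory model. European Journal of Operational Research 19, 45–56.

Marcelli, C., 2008. Necessary and sufficient conditions for optimality of nonconvex, noncoercive autonomous variational problems with constraints. Transactions of the American Mathematical Society 360, 5201–5227.

Pekelman, D., 1974. Simultaneous price-production decisions. Operations Research 22, 788–794.

Rokhlin, D.B., Mironenko, G., 2016. Optimal production and pricing strategies in a dynamic model of monopolistic firm. arXiv:1601.04264.
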